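# Large Subclasses That Embed Well in Euclidean Half Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept class of constant VC dimension may have no embedding in half spaces with a low dimension or a large margin. We ask how many of its concepts can be embedded well, on the whole domain and without errors.

The answer has a sharp threshold. For fixed $d$ and $\delta>0$, every large class of $m$ concepts and VC dimension $d$ contains $m^{1/d-\delta}$ concepts that can be embedded in dimension $O(\log m)$, and also with margin $\Omega(1/\log m)$. For every $d\ge2$, there are classes in which any $m^{1/d+\delta}$ concepts need a polynomially large dimension and a polynomially small margin. The logarithms cannot be removed in general, but they disappear if the class has a constant online mistake bound.

The main tool is a version of Sauer's Lemma for adaptive queries whose answers arrive late.

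**Keywords:** Concept Learning, Embeddings in Half Spaces, Sign Rank, Ramsey-Type Theorems

## 1. Introduction

Ben-David, Eiron, and Simon (2002) showed that a small VC dimension does not make a concept class suitable for linear classification. For a sufficiently large constant VC dimension, almost all classes with as many concepts as instances need nearly the dimension of the trivial embedding, and admit hardly more than its margin. Alon, Moran, and Yehudayoff (2016) sharpened the dimension bound. They also proved that $O(m^{1-1/d})$ dimensions suffice for $m$ concepts of VC dimension $d\ge2$.

In these results one embedding has to serve every concept. Ben-David et al. considered one way of asking for less, which lets each half space misclassify a few instances, and found that their bounds survive. Another way is to keep all instances and allow no errors, but to give up some of the concepts:

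> How many concepts of a class of small VC dimension can be served by a single good embedding?

A learner who may keep a list of kernels will ask the companion question:

> How many good embeddings are needed to serve all concepts of the class?

To our knowledge, neither question has been studied. Applied to a subclass of $k$ concepts, the argument of Alon et al. (2016) gives dimension $O(k^{1-1/d})$. Thus it guarantees dimension $O(\log m)$ only for polylogarithmically many concepts. Choosing the subclass at random does not work either. If the class consists of many near-copies of each concept of a smaller hard class, then a moderately large random subclass contains a copy of that hard class.

We answer both questions up to a factor $m^{o(1)}$. In the following summary, $d$ and $\delta>0$ are constants and $m$ is large.

In Section 3 we show that *every* class of $m$ concepts and VC dimension at most $d$ has a subclass of $m^{1/d-\delta}$ concepts with an embedding of dimension $O(\log m)$ and an embedding of margin $\Omega(1/\log m)$. The whole class splits into $O(m^{1-1/d+\delta})$ subclasses with such embeddings.

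In Section 4 we show that both the dimension and the margin can be made constant if the class has a constant mistake bound. The exponent $1/d$ is still set by the VC dimension, however large the mistake bound is.

In Section 5 we show that there is little room for improvement. For every $d\ge2$, the exponents $1/d$ and $1-1/d$ are optimal, even if we settle for dimension $m^{o(1)}$ or margin $m^{-o(1)}$. For subclasses of any polynomial size, the order $1/\log m$ of the margin is optimal, and dimension $(\log m)^{1-O(1/d)}$ can be necessary.

The closest earlier results are Ramsey-type theorems that discard instances as well as concepts. Hons (2025) showed that a class of bounded VC dimension contains a polynomially large identity matrix, complemented identity matrix, or triangular matrix. Hanneke and Shaeiri (2026) improved the size to $m^{\Omega(1/d)}$. Like ours, their proof builds a hierarchy of subclasses at a cost of $2^{O(d)}$ per level. These three matrices have constant dimension, but they describe the selected concepts only on the selected instances. Theorem 15 shows that the difference matters: on the whole domain, constant dimension may be available for only $m^{o(1)}$ concepts. Our first question is also analogous to the metric Ramsey problem of Bartal et al. (2005), which asks for a large subset of a metric space that embeds well in Euclidean space.

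## 2. Definitions

We first define embeddings (Subsection 2.1) and then a kind of tree from which good embeddings can be read off (Subsection 2.2). Subsection 2.3 lists the known results that we use.

### 2.1 Concept Classes and Embeddings

A *concept class* $\mathcal C$ is a nonempty set of functions from a finite domain $\mathcal X$ to $\{0,1\}$. We write $m=|\mathcal C|$ and $n=|\mathcal X|$. A *subclass* is a nonempty subset of $\mathcal C$, always over the full domain $\mathcal X$. A set of instances is *shattered* if the concepts label it in all possible ways, and the *VC dimension* is the largest size of such a set. Throughout, $d\ge1$ is an upper bound on the VC dimension. The function $\log$ and all entropies are to the base 2.

**Definition 1** *An* embedding *of $\mathcal C$ with dimension $r$ and margin $\gamma>0$ consists of vectors $u_x,w_f\in\mathbb R^r$ with $\|u_x\|\le1$ and $\|w_f\|=1$ such that*
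$$(2f(x)-1)\,w_f\cdot u_x\ge\gamma\qquad\text{for all }f\in\mathcal C,\ x\in\mathcal X .$$
*We write $\dim(\mathcal C)$ for the smallest dimension of an embedding (the sign rank), and $\operatorname{mar}(\mathcal C)$ for the largest margin.*

The *mistake bound* $\mathrm{MB}(\mathcal C)$ is the worst-case number of mistakes of the best deterministic online learner for $\mathcal C$.

### 2.2 Trees with Few Changes

**Definition 2** *An $(h,s)$-*tree *for a class $\mathcal A$ is a rooted tree, with all leaves at depth $h$, in which every node $v$ carries a function $f_v:\mathcal X\to\{0,1\}$, subject to two conditions.*

1. *The leaves carry the concepts of $\mathcal A$, each exactly once.*
2. *Every instance changes at no more than $s$ nodes. Here $x$* changes *at $v$ if $v$ has a parent $v'$ and $f_v(x)\ne f_{v'}(x)$.*

The functions at the inner nodes need not belong to $\mathcal A$.

**Lemma 3** *If $\mathcal A$ has an $(h,s)$-tree, then its concepts can be listed so that the label of each instance alternates at most $2s$ times along the list. Moreover,*
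$$\dim(\mathcal A)\le 2s+1\qquad\text{and}\qquad \operatorname{mar}(\mathcal A)\ge\frac1{\sqrt{(h+1)(4s+1)}} .$$

**Proof** List the leaves as $f_1,f_2,\dots$ in depth-first order. The paths between consecutive leaves use each edge at most twice, which gives the first claim.

For the dimension we use the moment curve, following Alon, Frankl, and Rödl (1985). For each $x$ there is a polynomial of degree at most $2s$ whose sign at $i$ is $2f_i(x)-1$. Let $u_x$ be its coefficient vector, let $w_{f_i}=(1,i,\dots,i^{2s})$, and normalize.

For the margin we use one coordinate per node. Let $w_f$ be the indicator vector of the path from the root to the leaf of $f$. Let $u_x$ have the entry $2f_v(x)-1$ if $v$ is the root, and the entry $2f_v(x)-2f_{v'}(x)$ if $v$ has parent $v'$. The inner product telescopes to $2f(x)-1$. Since $\|w_f\|^2=h+1$ and $\|u_x\|^2\le4s+1$, normalizing gives the bound. ■

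### 2.3 Some Known Results

**(K1)** (Sauer, 1972) A class of VC dimension at most $d$ labels a list of $N\ge d$ instances in at most $(eN/d)^d$ ways.

**(K2)** (Assouad, 1983) Exchanging the roles of concepts and instances gives a class of VC dimension less than $2^{d+1}$. Instances that no concept distinguishes can be merged without affecting any of our notions. By (K1), we may therefore assume that $n\le m^{O(1)}$ whenever $d$ is a constant.

**(K3)** (Warren, 1968) Given $N$ real polynomials of degree at most 2 in $V\le N$ variables, at most $(8eN/V)^V$ vectors in $\{-,+\}^N$ occur as their signs.

**(K4)** (Ben-David et al., 2002, Corollary 20) A class of $k$ concepts that has an embedding with margin $\gamma$ has one of dimension $O(\log(2kn)/\gamma^2)$.

**(K5)** (Littlestone, 1988) The mistake bound is at least the VC dimension, and it does not increase when we pass to a subclass. If some instance is labeled 0 throughout a subclass $\mathcal A_0$ of $\mathcal C$ and 1 throughout a subclass $\mathcal A_1$, then $\mathrm{MB}(\mathcal C)\ge1+\min\{\mathrm{MB}(\mathcal A_0),\mathrm{MB}(\mathcal A_1)\}$.

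## 3. A Lower Bound on the Size of Embeddable Subclasses

In this section we find, in an arbitrary class, a large subclass that has a tree with few changes. The tree is drawn at random from a hierarchy of partitions of the class.

The hierarchy has to meet two competing demands. To keep the number of changes small, the uncertainty about every instance must decay exponentially below every cell. To make the tree deep, the number of cells must grow slowly. We meet the first demand by letting each cell prescribe instances to be queried at each later level. The second demand is then met because these instances are chosen well before their labels are used.

### 3.1 Sauer's Lemma with Delayed Answers

**Definition 4** *A* schedule *with $t$ rounds is a finite set $S$ of* slots, *where each slot $a$ has a nonempty interval $J_a\subseteq\{1,\dots,t\}$ of rounds in which it is* pending. *A* strategy *puts an instance into slot $a$ at the start of the first round of $J_a$. It receives the label of this instance under the target concept at the end of the last round of $J_a$. Each of its choices is a function of the labels received so far. The* transcript *of a target concept is the vector in $\{0,1\}^S$ of all labels received.*

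**Lemma 5** *Let $\mathcal C$ have VC dimension at most $d$, and fix a schedule and a strategy. The number of transcripts of concepts in $\mathcal C$ is at most the number of sets $A\subseteq S$ that have at most $d$ pending slots in every round.*

With a single round, this is Sauer's Lemma. The proof uses the recursion of Pajor (1985), in a form close to the order shattering of Anstee, Rónyai, and Sali (2002).

**Proof** Number the slots $1,\dots,N$ in the order in which they are answered, breaking ties arbitrarily. Let $T\subseteq\{0,1\}^N$. Call $A\subseteq\{1,\dots,N\}$ *free for $T$* if, for every $0\le i\le N$, there is a prefix $y\in\{0,1\}^i$ of a word of $T$ such that the words of $T$ beginning with $y$ show all possible patterns on $A\cap\{i+1,\dots,N\}$.

We claim that at least $|T|$ sets are free for $T$, and use induction on $N$. The case $N=0$ is clear. For $c\in\{0,1\}$, let $T_c$ consist of the words of $T$ that begin with $c$, restricted to the positions $2,\dots,N$. Let $\mathcal F_c$ be the family of sets that are free for $T_c$.

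Every $A\in\mathcal F_c$ is free for $T$. For $i\ge1$ we put $c$ in front of the prefix provided by $T_c$, and for $i=0$ we note that $T_c$ already shows all patterns on $A$. If $A\in\mathcal F_0\cap\mathcal F_1$, then $A\cup\{1\}$ is free for $T$ as well. Indeed, the conditions for $i\ge1$ are those for $A$, and the condition for $i=0$ holds because both $T_0$ and $T_1$ show all patterns on $A$. So the number of free sets is at least
$$|\mathcal F_0\cup\mathcal F_1|+|\mathcal F_0\cap\mathcal F_1|=|\mathcal F_0|+|\mathcal F_1|\ge|T| .$$

Now let $T$ be the set of transcripts, let $A$ be free for $T$, and consider a round $\tau$. Let $i$ be the number of slots answered before round $\tau$, and let $y$ be the prefix provided for this $i$. All concepts whose transcripts begin with $y$ give the same answers before round $\tau$. For all of them, the strategy therefore puts the same instances into the slots that are pending in round $\tau$. These slots have numbers greater than $i$, so all patterns occur on those that belong to $A$. The corresponding instances are thus distinct and shattered by $\mathcal C$, and there are at most $d$ of them. ■

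### 3.2 A Hierarchy of Partitions

For a subclass $Z$ and an instance $x$, let $H_Z(x)$ be the entropy of $f(x)$ when $f$ is drawn uniformly from $Z$.

**Lemma 6** *Let $\mathcal C$ have VC dimension at most $d$, let $g\ge2$ be an integer, and put $\varepsilon=\log(eg)/g$. There are partitions $\Pi_0=\{\mathcal C\},\Pi_1,\Pi_2,\dots$ of $\mathcal C$, each refining the previous one, such that*
$$|\Pi_t|\le(2eg)^{dt}\qquad\text{for all }t\ge0,\tag{1}$$
*and such that, for all $i,j\ge0$, all $Z\in\Pi_j$, and all $x\in\mathcal X$,*
$$\sum_{W\in\Pi_{j+i},\ W\subseteq Z}\frac{|W|}{|Z|}\,H_W(x)\le\varepsilon^i .\tag{2}$$

**Proof** Let $Z$ be a subclass and let $f$ be uniform in $Z$. Choose instances $x_1,x_2,\dots$ greedily, with repetitions allowed, so that $x_a$ maximizes the conditional entropy $H(f(x)\mid f(x_1),\dots,f(x_{a-1}))$ over $x\in\mathcal X$. For $i\ge1$, let $Q_i(Z)$ be the list of the first $dg^i$ of them.

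The successive maxima do not increase. By the chain rule and (K1), the first $dg^i$ of them sum to at most $d\log(eg^i)$. The next maximum is at most their average. Hence, for every $x$,
$$H\big(f(x)\mid\text{the labels of }f\text{ on }Q_i(Z)\big)\le\frac{\log(eg^i)}{g^i}\le\frac{i\log(eg)}{g^i}\le\varepsilon^i,\tag{3}$$
where the last step uses $\log(eg)\ge2$.

Define $\Pi_t$ recursively. Two concepts share a cell of $\Pi_t$ if, for every $j<t$, they lie in the same cell $Z$ of $\Pi_j$ and agree on $Q_{t-j}(Z)$.

Inequality (2) is trivial for $i=0$. For $i\ge1$, its left side is the conditional entropy of $f(x)$ given the cell of $f$ in $\Pi_{j+i}$, where $f$ is uniform in $Z$. This cell determines the labels of $f$ on $Q_i(Z)$, so (2) follows from (3).

To prove (1), consider the schedule that has $dg^i$ slots with interval $\{j+1,\dots,j+i\}$, for all $j\ge0$ and $i\ge1$ with $j+i\le t$. At the start of round $j+1$, the strategy fills these slots with $Q_i(Z)$, where $Z$ is the cell of the target in $\Pi_j$. This is a legal strategy because, by induction on $j$, the answers of the first $j$ rounds determine that cell. In particular, $|\Pi_t|$ is at most the number of transcripts.

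Every set $A$ counted in Lemma 5 satisfies $\sum_{a\in A}|J_a|\le dt$. Therefore
$$
\begin{aligned}
|\Pi_t|&\le\sum_{A\subseteq S}(2g)^{dt-\sum_{a\in A}|J_a|}
=(2g)^{dt}\prod_{a\in S}\left(1+(2g)^{-|J_a|}\right)\\
&\le(2g)^{dt}\exp\Big(t\sum_{i\ge1}dg^i(2g)^{-i}\Big)=(2eg)^{dt}.
\end{aligned}
$$
■

### 3.3 Drawing a Tree from the Hierarchy

For an integer $b\ge2$, put
$$\alpha(b)=\frac{\log b}{\log\big(64e\,b\lceil\log b\rceil\big)} .$$
Then $\alpha(b)<1$, and $\alpha(b)\to1$ as $b\to\infty$. We can now prove the main result.

**Theorem 7** *Let $b\ge2$ be an integer. Every class of $m$ concepts over $n$ instances with VC dimension at most $d$ has a subclass of at least $m^{\alpha(b)/d}/(2b)$ concepts that has an $(h,s)$-tree with*
$$h\le\log m\qquad\text{and}\qquad s\le4b\ln(2en).$$

**Proof** Apply Lemma 6 with $g=32b\lceil\log b\rceil$. Since $\log(eg)\le8\lceil\log b\rceil$, we have $\varepsilon\le1/(4b)$. Put $\Lambda=(2eg)^d$ and $h=\lfloor\log m/\log\Lambda\rfloor$. Then $b^h\ge m^{\alpha(b)/d}/b$, so it suffices to find a tree with at least $b^h/2$ leaves.

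If $h=0$, a single concept will do. Otherwise, replace $\Pi_h$ by the partition into singletons. Then (1) still holds for $t<h$, and (2) still holds for $j+i\le h$.

Take the complete $b$-ary tree of depth $h$. We assign a cell $Z_v\in\Pi_j$ to each node $v$ of depth $j$, starting with $\mathcal C$ at the root. If $Z_v=Z$, then each child of $v$ independently receives a cell $W\in\Pi_{j+1}$ with $W\subseteq Z$, chosen with probability $|W|/|Z|$. Let $f_v$ be the pointwise majority vote of $Z_v$, with ties resolved to 0. At a leaf, $f_v$ is a concept of $\mathcal C$.

*Every instance has few changes.* Fix $x$. For $j\le h$ and $Z\in\Pi_j$, define
$$\Phi_j(Z)=\sum_{i=0}^{h-j}(2b)^i\sum_{W\in\Pi_{j+i},\ W\subseteq Z}\frac{|W|}{|Z|}\,H_W(x).$$
By (2), we have $0\le\Phi_j(Z)\le\sum_{i\ge0}2^{-i}=2$. If $j<h$ and $W$ is the random cell of a child, then
$$\Phi_j(Z)=H_Z(x)+2b\,\mathbb E\,\Phi_{j+1}(W).\tag{4}$$

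Let $\xi$ be the indicator of the event that $x$ changes at this child. Let $p\le1/2$ be the fraction of $Z$ that disagrees at $x$ with the majority vote of $Z$. The fraction of $W$ that disagrees with that vote has expectation $p$, and it is at least $1/2$ when $\xi=1$. Hence
$$\mathbb E\,\xi\le2p\le H_Z(x).\tag{5}$$

Let $N_v$ be the number of nodes strictly below $v$ at which $x$ changes. We show, by induction from the leaves upward, that a node $v$ of depth $j$ satisfies
$$\mathbb E\left[e^{N_v/(4b)}\,\middle|\,Z_v=Z\right]\le e^{\Phi_j(Z)/2}.\tag{6}$$
At a leaf, $N_v=0$. At an inner node, the $b$ subtrees are independent given $Z_v$. By the induction hypothesis, the left side of (6) is therefore at most
$$\left(\mathbb E\exp\Big(\frac{\xi}{4b}+\frac{\Phi_{j+1}(W)}2\Big)\right)^b .$$
The exponent lies in $[0,9/8]$, and $e^y\le1+2y$ on this interval. Using (5) and then (4), we bound the expression by
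$$\left(1+\frac{H_Z(x)}{2b}+\mathbb E\,\Phi_{j+1}(W)\right)^b=\left(1+\frac{\Phi_j(Z)}{2b}\right)^b\le e^{\Phi_j(Z)/2}.$$
This proves (6).

At the root, the right side of (6) is at most $e$. By Markov's inequality, $x$ changes at more than $4b\ln(2en)$ nodes with probability at most $1/(2n)$. With probability at least $1/2$, this happens for no instance.

*Most leaves carry different concepts.* Consider two leaves whose last common ancestor $v$ has depth $j<h$. The node $v$ receives the cell $Z\in\Pi_j$ with probability $|Z|/m$. Given this, the two concepts are independent and uniform in $Z$. They coincide, therefore, with probability $|\Pi_j|/m\le\Lambda^{j-h}$.

Since $\Lambda\ge100b$, a given leaf shares its concept with some other leaf with probability at most
$$\sum_{j<h}b^{h-j}\Lambda^{j-h}\le\frac1{99}.$$
The probability that more than half of the leaves do so is at most $2/99$.

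As $1/2+2/99<1$, there is an outcome in which every instance has at most $4b\ln(2en)$ changes and at least half of the leaves carry concepts that occur only once. These leaves and their ancestors form the required tree. ■

The constants in Theorem 7 do not depend on $d$. For example, $b=2$ gives at least $m^{1/(9d)}/4$ concepts in dimension at most $16\ln(2en)+1$. For large $b$ we obtain the following.

**Corollary 8** *Fix $d$ and $0<\delta<1/d$. If $m$ is large enough, then every class $\mathcal C$ of $m$ concepts and VC dimension at most $d$ has these properties.*

1. *Some subclass $\mathcal A$ of at least $m^{1/d-\delta}$ concepts has $\dim(\mathcal A)=O(\log m)$ and $\operatorname{mar}(\mathcal A)=\Omega(1/\log m)$.*
2. *$\mathcal C$ can be partitioned into $O(m^{1-1/d+\delta})$ subclasses that satisfy the same two bounds.*
3. *For every $k\le m$, some subclass of $k$ concepts has dimension $O(\lceil k/m^{1/d-\delta}\rceil\log m)$.*

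**Proof** By (K2), we may assume that $\log n=O(\log m)$. Choose a constant $b$ such that $\beta:=\alpha(b)/d>1/d-\delta$. Theorem 7 and Lemma 3 give the first claim.

For the second claim, remove such subclasses one after another. A remainder of $m'$ concepts is halved after $O(m'^{\,1-\beta})$ removals. Since $\beta<1$, the total number of removals is $O(m^{1-\beta})$.

If the partition has $P$ parts, then its $\lceil kP/m\rceil$ largest parts contain at least $k$ concepts. The dimension of a union of classes is at most the sum of their dimensions, as one sees by concatenating the vectors $u_x$. This gives the third claim. ■

Theorem 7 can also be read as a statement about spanning paths. For $d\ge2$, the theorem of Chazelle and Welzl (1989) lists all $m$ concepts so that every instance alternates about $m^{1-1/d}$ times at most. By Lemma 3, a suitable choice of $m^{1/d-\delta}$ concepts brings this number down to $O(\log m)$.

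## 4. Constant Dimension and Margin for Classes of Small Mistake Bound

Ben-David et al. (2002, Theorem 16) observed that a constant margin forces a constant mistake bound. Their hard classes show that the converse fails. Indeed, suppose that any $t$ instances are all positive for fewer than $a$ concepts. A learner can predict 0 on new instances until it has seen $t$ positive ones, and then run the Halving algorithm. It makes at most $t+\log a$ mistakes.

We now show that the converse does hold on a subclass of nearly optimal size.

**Theorem 9** *Fix $d$, $L$, and $0<\delta<1/d$. There are constants $r$ and $\gamma>0$ such that, if $m$ is large enough, every class of $m$ concepts with VC dimension at most $d$ and mistake bound at most $L$ has a subclass $\mathcal A$ with*
$$|\mathcal A|\ge m^{1/d-\delta},\qquad\dim(\mathcal A)\le r,\qquad\operatorname{mar}(\mathcal A)\ge\gamma .$$

The proof uses the fact that the mistake bound drops at most $L$ times along a chain of subclasses. This device is familiar from stability theory, where Malliaris and Shelah (2014) obtain indiscernible sets of polynomial size. Their exponent depends on the stability parameter, which corresponds to $L$. Starting from Theorem 7 makes ours independent of $L$.

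**Proof** By (K2), assume that $n\le m^{O(1)}$. Theorem 7 and Lemma 3 give a list of at least $m^{1/d-\delta/2}$ concepts along which every instance alternates at most $\sigma=O(\log m)$ times. Choose a constant $h$ with
$$\Big(\frac1d-\frac\delta2\Big)\Big(1-\frac{L+1}h\Big)>\frac1d-\delta,$$
and put $B=\lfloor m^{(1/d-\delta/2)/h}\rfloor$. Place the first $B^h$ concepts of the list, in order, at the leaves of the complete $B$-ary tree of depth $h$.

Let $\mathcal A_v$ be the class of concepts below the node $v$, and let $L_v=\mathrm{MB}(\mathcal A_v)$. Call $v$ *mixed for $x$* if the concepts of $\mathcal A_v$ do not all agree on $x$. Each level has at most $\sigma$ such nodes, and no leaf is mixed, so there are at most $h\sigma$ in total. We shall prune the tree twice, but these notions always refer to the original tree.

*First pruning.* Retain the root and proceed downward. If at least $B/2$ children $w$ of a retained node $v$ have $L_w=L_v$, retain exactly these children. Otherwise retain a single child with $L_w<L_v$. By induction on $i$, a retained node $v$ of height $i$ has at least $(B/2)^{i-L_v}$ retained leaves below it. So the number $k$ of retained leaves is at least $(B/2)^{h-L}$.

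Fix $x$ and a retained inner node $v$. All retained children of $v$ that are not mixed for $x$ give $x$ the same label. This is clear if only one child is retained. In the other case, two different labels would give $L_v\ge1+L_v$ by (K5). Let $f_v(x)$ be the common label, or 0 if there is no such child. At a leaf, let $f_v$ be its concept.

If a retained node $w$ is not mixed for $x$, then $f_w(x)$ is the label that $\mathcal A_w$ gives to $x$. By definition, the function at the parent of $w$ takes the same value. Thus $x$ changes only at nodes that are mixed for $x$.

*Second pruning.* Mark each retained node other than the root independently with probability $B^{-1/h}$. Keep a leaf if all $h$ nodes on its path below the root are marked, and keep the ancestors of such leaves. The number of leaves kept is at most $k$ and has expectation $k/B$. It is therefore at least $k/(2B)$ with probability at least $1/(2B)$.

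The probability that some instance has $s$ or more marked mixed nodes is at most $n\,(h\sigma B^{-1/h})^s$. We have $h\sigma B^{-1/h}=m^{-\Omega(1)}$ and $nB\le m^{O(1)}$. For a suitable constant $s$, this probability is thus less than $1/(2B)$.

So some outcome is an $(h,s)$-tree with at least $k/(2B)=\Omega(B^{h-L-1})$ leaves. By the choice of $h$, this exceeds $m^{1/d-\delta}$ for large $m$. Lemma 3 completes the proof. ■

## 5. Tightness of the Bounds

We show first that the exponent $1/d$ cannot be increased (Subsection 5.1), and then that the logarithms in Corollary 8 cannot be removed (Subsection 5.2).

### 5.1 The Number of Concepts

The following lemma adapts to subclasses the counting argument of Alon et al. (1985), Ben-David et al. (2002), and Alon et al. (2016).

**Lemma 10** *Let $B_1,\dots,B_m\subseteq\mathcal X$ be sets of size $q$, and let $f_i$ be the indicator function of a uniformly random subset of $B_i$, chosen independently for each $i$. With probability at least $1-\sum_{k\ge1}(m2^{-q/2})^k$, any $k\le n$ of the $f_i$ form a class of dimension greater than $kq/(40n)$.*

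**Proof** Fix $k\le n$ indices and put $r=\lfloor kq/(40n)\rfloor$. We may assume that $r\ge1$. An embedding of dimension $r$ is described by at most $V=2nr$ real variables. Consider the $N=kq$ polynomials $w_{f_i}\cdot u_x$, where $i$ is one of the indices and $x\in B_i$.

We have $\rho:=V/N\le1/20$, and $(8e/\rho)^\rho$ is increasing on $(0,1]$. By (K3), the number of sign patterns is at most $(160e)^{N/20}\le2^{N/2}$. The pattern required by the $f_i$ is uniform among $2^N$ possibilities. So an embedding of dimension $r$ exists with probability at most $2^{-kq/2}$. There are at most $m^k$ choices of the indices. ■

**Theorem 11** *Fix $d\ge2$. For every sufficiently large prime $q$, there is a class of $m=q^d$ concepts, with VC dimension and mistake bound at most $d$, in which every subclass $\mathcal A$ of $k\le m^{2/d}$ concepts satisfies*
$$\dim(\mathcal A)>\frac k{40\,m^{1/d}}\qquad\text{and}\qquad\operatorname{mar}(\mathcal A)=O\left(\sqrt{\frac{m^{1/d}\log m}{k}}\right).$$

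**Proof** Apply Lemma 10 with $\mathcal X=\mathrm{GF}(q)^2$, where the sets $B_i$ are the graphs of the $q^d$ polynomials of degree less than $d$. With probability tending to 1, the conclusion of the lemma holds and every $f_i$ has at least $d$ positive instances.

Any $d$ positive instances determine the polynomial. Hence the concepts are distinct. Moreover, a learner that predicts 0 on new instances knows the target after $d$ mistakes. By (K5), the VC dimension is at most $d$ as well. The bound on the margin follows from the bound on the dimension and (K4). ■

In these classes, a subclass of dimension $m^{o(1)}$ or margin $m^{-o(1)}$ has at most $m^{1/d+o(1)}$ concepts. Together with Corollary 8, this answers both questions of the introduction.

**Corollary 12** *For every $d\ge2$, the exponent $1/d$ in Corollary 8(1) and Theorem 9 cannot be increased, and the exponent $1-1/d$ in Corollary 8(2) cannot be decreased. This remains true if we only ask for dimension $m^{o(1)}$, or only for margin $m^{-o(1)}$.*

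Lemma 10 also applies to the lines of a projective plane with $n$ points, which have at least $\sqrt n$ points each. The random class is then a uniformly chosen member of the family $\mathcal F_{2\times2}(n)$ of Ben-David et al. (2002). It has VC dimension at most 2, and its $n$ concepts are distinct with probability tending to 1. In this case Corollary 8(3) matches the lemma for subclasses of every size.

**Corollary 13** *For almost all classes in $\mathcal F_{2\times2}(n)$ and all $1\le k\le n$, the smallest dimension of a subclass of $k$ concepts is $\lceil k/\sqrt n\,\rceil\cdot n^{o(1)}$.*

### 5.2 The Logarithms

For the margin, it suffices to consider the initial segments of $\{1,\dots,m\}$, which have VC dimension 1. Any $k$ nonempty segments, restricted to their endpoints, are the initial segments of a $k$-element set. By a theorem of Forster, Schmitt, and Simon (2001), the best margin of these is $(1+o(1))\pi/(2\ln k)$. So every subclass of polynomial size has margin $O(1/\log m)$.

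For the dimension, we construct a class in which every large subclass contains a part of a small hard matrix. We start with that matrix.

**Lemma 14** *Fix $t\ge4$. For all large $\ell$, there are nonzero functions $\varphi_1,\dots,\varphi_\ell:\{1,\dots,\ell\}\to\{0,1\}$ that shatter no set of size $t$, and any $a$ of which form a class of dimension at least $a\,\ell^{-3/t}$.*

**Proof** Choose $\theta$ with $2/t+2^{1-t}<\theta<3/t$. Let each value $\varphi_j(z)$ be 1 with probability $p=\ell^{-\theta}$, independently. The probability that some $\varphi_j$ is zero is at most $\ell(1-p)^\ell=o(1)$.

Shattering $t$ instances takes $2^t$ functions with $t2^{t-1}$ ones in prescribed places. The probability that this occurs anywhere is at most $\ell^{\,t+2^t}p^{\,t2^{t-1}}=o(1)$.

Finally, fix $a$ of the functions and put $r=\lfloor a\ell^{-3/t}\rfloor$. We may assume that $r\ge1$, so that $a\ge\ell^{3/t}$. Restrict the functions to the first $a$ instances. By (K3) with $N=a^2$ and $V=2ar$, at most $(4e\ell)^{2ar}$ Boolean $a\times a$ matrices have dimension at most $r$. Each of them occurs with probability at most $(1-p)^{a^2}$.

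There are at most $\ell^a$ choices of the functions. For large $\ell$, the probability of a failure for this value of $a$ is thus at most
$$\exp\big(3ar\ln(4e\ell)-pa^2\big)\le\exp(-pa^2/2)\le\exp(-\ell^{3/t}/2).$$
The sum over $a\le\ell$ tends to 0. ■

**Theorem 15** *Fix $d\ge5$. For every sufficiently large power of two $m$, there is a class of $m$ concepts over $m\log m$ instances, with VC dimension at most $d$, in which every subclass $\mathcal A$ satisfies*
$$\dim(\mathcal A)\ge\frac{\log|\mathcal A|}{(\log m)^{3/(d-1)}} .$$
*In particular, subclasses of polynomial size have dimension $\Omega((\log m)^{1-3/(d-1)})$, and subclasses of constant dimension have $m^{o(1)}$ concepts.*

**Proof** The construction is modeled on the stepping-up technique of Ramsey theory (Erdős, Hajnal, and Rado, 1965). Put $\ell=\log m$ and $t=d-1$, and take the functions from Lemma 14. For distinct $u,y\in\{0,1\}^\ell$, let $\Delta(u,y)$ be the first position at which they differ. The domain is $\{0,1\}^\ell\times\{1,\dots,\ell\}$. Each $u\in\{0,1\}^\ell$ gives a concept
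$$f_u(y,z)=\begin{cases}\varphi_{\Delta(u,y)}(z)&\text{if }u\ne y,\\ 0&\text{if }u=y.\end{cases}$$
These concepts are distinct because no $\varphi_j$ is zero.

Suppose that a set $S$ of $t+2=d+1$ instances is shattered. Assume first that all of them have the same string $y$. A concept that is positive on a fixed member of $S$ then acts on $S$ as one of the $\varphi_j$. So the $\varphi_j$ shatter $t+1$ instances, a contradiction.

Otherwise, let $j$ be the first position at which the strings in $S$ do not all agree. Pick $(y,z),(y',z')\in S$ with $y_j\ne y'_j$, and consider the concepts $f_u$ with
$$f_u(y,z)\ne\varphi_j(z)\qquad\text{and}\qquad f_u(y',z')\ne\varphi_j(z').$$
They shatter the other $t$ members of $S$. Such a $u$ cannot begin with the common prefix of length $j-1$, since then $\Delta(u,y)=j$ or $\Delta(u,y')=j$. So it first departs from this prefix at some position $i<j$, and $f_u$ acts on all of $S$ as $\varphi_i$. Thus the $\varphi_i$ shatter $t$ instances, again a contradiction.

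Now let $\mathcal A=\{f_u:u\in U\}$. Split $U$ at the first position where its strings disagree, set aside one string from the smaller part, and continue with the larger part until a single string $y$ remains. Each step keeps at least half of the strings, so the number $a$ of steps is at least $\log|U|$. The $a$ strings set aside have different values of $\Delta(\cdot,y)$. On the instances $(y,1),\dots,(y,\ell)$, their concepts are therefore $a$ of the functions $\varphi_j$. Lemma 14 gives $\dim(\mathcal A)\ge a\,\ell^{-3/t}$. ■

## 6. Conclusions and Open Problems

In the worst case, one good embedding serves about $m^{1/d}$ concepts of a class of VC dimension $d\ge2$, and about $m^{1-1/d}$ good embeddings are needed to serve them all. Below the threshold, every class offers a subclass with logarithmic dimension and inverse logarithmic margin. Above it, the polynomial bounds known for whole classes begin to apply. Three questions remain open.

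The first concerns the exact dimension below the threshold. For fixed $d\ge5$, it lies between $(\log m)^{1-3/(d-1)}$ and $\log m$, up to constant factors. We do not know whether some fixed $d$ requires the full logarithm.

The second concerns constant dimension without a bound on the number of mistakes. By Theorem 15, for $d\ge5$ one cannot guarantee more than $2^{O((\log m)^{3/(d-1)})}$ concepts. We have no comparable lower bound. We also do not know whether polynomially many concepts can be guaranteed for $d=2$, $3$, or $4$.

The third concerns subclasses far above the threshold. For $m^{1/d}\le k\le m^{2/d}$, Corollary 8(3) and Theorem 11 show that the best subclass of $k$ concepts has worst-case dimension $k/m^{1/d+o(1)}$. For $d\ge3$, the range $k>m^{2/d}$ is not settled by our results. Its endpoint $k=m$ is the original question about the dimension of a whole class.
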